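# Tractable Upper Confidence Bounds for Data-Driven Stochastic Optimization: A Dichotomy at Gaussian Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*— For two-stage linear programs, the standard routes to a finite-sample guarantee on the expected cost lead to NP-hard problems. We ask whether this difficulty belongs to the formulations or to the guarantee itself. Suppose that the recourse cost is finite everywhere and that every projection of the $m$-dimensional uncertainty has tails bounded like $\exp(-t^p)$, at a known location and scale. We measure the margin of a confidence bound relative to the sensitivity of the cost under this assumption. For $p=2$, we give a polynomial-time method whose margin has the optimal order $N^{-1/2}$ in the sample size and does not depend on $m$. For every other $p$, and also for a box support or a second-moment bound, no polynomial-time method has a dimension-free margin unless NP $\subseteq$ BPP. We also determine the optimal margin of methods that access a convex cost through polynomially many evaluations. At a fixed confidence level and up to logarithms, certifying a given decision with margin $\varepsilon$ takes $\varepsilon^{-2}+m^{\kappa}/\varepsilon$ samples, where $\kappa=1/2-p/4$ for $p\le2$ and $\kappa=1/2-1/p$ for $p\ge2$.**

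## I. Introduction

Consider the problem

$$\min_{x\in\mathcal X}\ \mu(x):=\mathbb E_{\xi\sim\mathbb P}[f(x,\xi)],\tag{1}$$

where the distribution $\mathbb P$ of $\xi\in\mathbb R^m$ is observed only through independent samples. A decision maker wants a decision $\hat x$ and an upper confidence bound (UCB) $U$ for $\mu(\hat x)$. The bound should hold at the actual sample size, lie close to $\mu(\hat x)$, and be efficiently computable.

Sample average approximation (SAA) supplies a consistent decision but no such bound [2]. Distributionally robust optimization (DRO) supplies a bound by maximizing the expected cost over an ambiguity set [3]–[6]. Cho and Yang [1] dispense with the ambiguity set. They choose $\hat x$ on half of the data and apply Hoeffding's inequality to the other half, which requires the range of $f(\hat x,\cdot)$. Their algorithm covers costs that are monotone in $\xi$ and have explicitly listed affine pieces, and they leave wider tractability open. The bounds in [7] similarly take tail constants of the cost as inputs.

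These inputs are hard to compute for two-stage linear programs (LPs). Wasserstein and moment DRO are also NP-hard for such problems outside special cases [8], [9]; see [10] for the robust counterparts. Tractable approximations can be asymptotically optimal [11], [12]. All of these results concern particular formulations, so they leave open whether another method could deliver a tight guarantee efficiently.

We answer this question for the scale of tail assumptions $\exp(-t^p)$, $0<p\le\infty$, for box supports, and for second-moment bounds. Our main contributions are as follows:

- For sub-Gaussian uncertainty ($p=2$), we certify any decision of a two-stage LP with everywhere finite recourse cost at the optimal, dimension-free rate. Beyond evaluating the cost on the data, the method solves $O(\log(1/\alpha))$ LPs for confidence $1-\alpha$.
- Under each of the other assumptions, we prove that no polynomial-time method has a dimension-free margin unless NP $\subseteq$ BPP.
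- For black-box convex costs, we find the optimal margin up to constant factors in a range of query budgets. These lower bounds are unconditional.

With unlimited computation, all of these assumptions allow a dimension-free margin, so the dichotomy is purely computational. Tails lighter than Gaussian fall on the hard side because they permit tighter bounds, which efficient methods cannot reach.

We use several existing ideas. That a valid bound must pay for unseen mass goes back to Bahadur and Savage [13]. For bounded supports, the underlying geometric problem is norm maximization, whose black-box complexity and constant-factor inapproximability were studied in [14] and [15]. Our positive result for $p\le2$ rests on Talagrand's comparison theorem [16], which was used algorithmically for a different purpose in [18]. To our knowledge, the dichotomy and the sample complexity exponents are new.

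Section II describes the setting and the method. Section III proves its guarantees. Section IV gives the lower bounds, and Section V concludes.

## II. Proposed Method

*Assumption 1:* $\mathcal X$ is non-empty and compact, and $f:\mathcal X\times\mathbb R^m\to\mathbb R$ is continuous, with $m\ge2$. The functions $f(x,\cdot)$ are convex and uniformly Lipschitz. Their Lipschitz constant is not given.

Our main example is the following special case.

*Assumption 2:* $\mathcal X$ is a non-empty polytope and

$$f(x,\xi)=c^\top x+\min_z\{d^\top z: Wz\ge h(x)+H(x)\xi\},\tag{2}$$

where $h$ and $H$ are affine, the data are rational, and the minimum is finite on $\mathcal X\times\mathbb R^m$.

Let $\|\cdot\|$ be the Euclidean norm. We assume that $\mathbb P$ lies in a known class $\mathcal P$, which is one of the following:

- $\mathcal P_p$, $0<p\le\infty$: $\|\theta^\top\xi\|_{L_q}\le q^{1/p}$ for all unit vectors $\theta$ and all $q\ge2$.
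- $\mathcal P_{\rm cov}$: $\|\theta^\top\xi\|_{L_2}\le1$ for all unit vectors $\theta$.
- $\mathcal P_{\rm box}$: $\xi\in[-1,1]^m$.

Thus $\mathcal P_1$ is sub-exponential, $\mathcal P_2$ is sub-Gaussian, and $\mathcal P_\infty$ consists of the distributions on the unit ball. Other locations and scales can be absorbed into $f$. Each class is closed under moving probability mass to the origin.

The response of the cost to the uncertainty is described by the seminorm

$$\nu_x(u):=\sup_\xi|f(x,\xi+u)-f(x,\xi)|=\max\{f^\infty(x,u),f^\infty(x,-u)\},$$

where $f^\infty(x,\cdot)$ is the recession function of $f(x,\cdot)$. Under Assumption 2, $f^\infty$ is the LP in (2) with $c$ and $h$ set to zero. We define the *sensitivity*

$$D(x):=\sup_{\mathbb Q\in\mathcal P}\big(\mathbb E_{\mathbb Q}[\nu_x(\xi)^2]\big)^{1/2}.$$

It takes the place of the range in [1]. On a bounded support, the range is at most $2D(x)$, and it equals $D(x)$ when $f(x,\cdot)$ is a seminorm.

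Fix $\alpha\in(0,1/5]$ and suppose that $2N$ samples are available, with $N\ge\log(1/\alpha)$. Put

$$\delta:=\frac{\log(1/\alpha)}N,\qquad a:=2+\log\frac1\delta,\qquad L:=\log\frac8\alpha.$$

A possibly randomized method has *margin* $\varepsilon$ if, for every instance and every $\mathbb P\in\mathcal P$,

$$\Pr\big[\mu(\hat x)\le U\le\mu(\hat x)+\varepsilon D(\hat x)\big]\ge1-\alpha.$$

Our method replaces the search for worst-case scenarios with a few Gaussian probes. For a seminorm $\nu$ and independent standard Gaussian vectors $G_j$, let

$$\ell_J(\nu):=\mathbb E\max_{j\le J}\nu(G_j),\qquad \ell(\nu):=\ell_1(\nu),\qquad b(\nu):=\max_{\|\theta\|=1}\nu(\theta).$$

The most that an event of probability $\delta$ can contribute, relative to what the probes see, is

$$\tau_J:=\sup\{\mathbb E_{\mathbb Q}\nu(\xi):\ \mathbb Q\in\mathcal P,\ \mathbb Q(\xi\ne0)\le\delta,\ \ell_J(\nu)\le1\}.$$

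This number does not depend on $f$. We bound it in Section III-B.

Given $\hat x$ and $B\ge0$, let $Y_i$ be $f(\hat x,\xi_{N+i})-f(\hat x,0)$ clipped to $[-B,B]$, for $i\le N$. Let $\bar Y$ and $\hat V$ be their sample mean and unbiased sample variance. Define

$$U(B):=f(\hat x,0)+\bar Y+\sqrt{\frac{2\hat VL}{N}}+\frac{14BL}{3(N-1)}+\delta B.\tag{3}$$

**Algorithm 1** UCB by Gaussian probing

*Input:* the samples, $\alpha$, an integer $J\ge1$, and a number $\tau\ge\tau_J$.

1. Compute $\hat x$ from $\xi_1,\dots,\xi_N$, for example by SAA.
2. Let $K=\lceil13L\rceil$. Average $K$ independent copies of $\max_{j\le J}\nu_{\hat x}(G_j)$ to obtain $\hat\ell$.
3. Return $\hat x$ and $U=U(3\tau\hat\ell/\delta)$.

Steps 2 and 3 use $N+1+2KJ$ evaluations of $f$ or $f^\infty$.

## III. Theoretical Properties

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $p$. Let $\mathcal Y$ be the compact symmetric convex set with $\nu(u)=\max_{y\in\mathcal Y}y^\top u$. We use the following standard facts [17].

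- **(F1)** $b\le\sqrt{\pi/2}\,\ell$ and $\ell_J\asymp\ell+b\sqrt{\log J}$.
- **(F2)** (Talagrand [16].) If $\|\theta^\top Z\|_{L_q}\le s\sqrt q$ for all unit $\theta$ and $q\ge2$, then $\mathbb E\nu(Z)\lesssim s\,\ell(\nu)$.
- **(F3)** (Sudakov.) For each $t>0$, $\mathcal Y$ has a Euclidean net of at most $e^t$ points with radius $\lesssim\ell/\sqrt t$.
- **(F4)** For $q\ge2$, $(\mathbb E\|Z\|^q)^{1/q}\lesssim\sqrt{1+m/q}\,\sup_{\|\theta\|=1}\|\theta^\top Z\|_{L_q}$.

Fact (F4) follows by computing $\mathbb E|G^\top Z|^q$ in both orders.

### A. Finite-Sample Performance Guarantee

Condition on $\hat x$, and write $\nu=\nu_{\hat x}$ and $D=D(\hat x)$. Let $\sigma\le D$ be the standard deviation of $f(\hat x,\xi)$.

*Lemma 1:* If a fixed $B$ satisfies $\mathbb E(\nu(\xi)-B)_+\le\delta B$, then with probability at least $1-\alpha/2$,

$$0\le U(B)-\mu(\hat x)\le2\sigma\sqrt{2L/N}+C\delta B,$$

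where $C$ is an absolute constant.

*Proof:* Since $|f(\hat x,\xi)-f(\hat x,0)|\le\nu(\xi)$, clipping changes the mean by at most $\delta B$. It does not increase the variance. The empirical Bernstein inequality [19, Theorem 4] gives

$$\mathbb EY_1\le\bar Y+\sqrt{2\hat VL/N}+\frac{14BL}{3(N-1)}$$

except with probability $\alpha/4$. This proves the first inequality. Bernstein's inequality and [19, Theorem 10] give

$$\bar Y\le\mathbb EY_1+\sigma\sqrt{\frac{2L}N}+\frac{4BL}{3N},\qquad \sqrt{\hat V}\le\sigma+2B\sqrt{\frac{2L}{N-1}},$$

each except with probability $\alpha/8$. Substituting these into (3) and using $L/N\lesssim\delta$ proves the second. ∎

If $D$ were known, $B=D/\sqrt\delta$ would satisfy the hypothesis. Hence every class admits margin $O(\sqrt\delta)$ when computation is free.

*Theorem 1 (Finite-sample guarantee):* Under Assumption 1, for every $\mathbb P\in\mathcal P$, Algorithm 1 satisfies

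$$0\le U-\mu(\hat x)\le2\sigma\sqrt{2L/N}+C\tau\ell_J(\nu)$$

with probability at least $1-\alpha$, where $C$ is an absolute constant.

*Proof:* We may assume $\nu\ne0$. The estimate $\hat\ell$ is a $b/\sqrt K$-Lipschitz function of the Gaussian probes. By Gaussian concentration and (F1),

$$\Pr[|\hat\ell-\ell_J|>\ell_J/2]\le2e^{-K/(4\pi)}\le\alpha/4.$$

Outside this event, $B=3\tau\hat\ell/\delta$ satisfies $\tau\ell_J\le\delta B\le5\tau\ell_J$.

Suppose that $\mathbb P(\nu>B)>\delta$. Keep mass $\delta$ from this event and move all other mass to the origin. The resulting member of $\mathcal P$ has $\mathbb E\nu>\delta B\ge\tau_J\ell_J$, a contradiction. Thus $\mathbb P(\nu>B)\le\delta$, and the definition of $\tau_J$ gives $\mathbb E[\nu\mathbf 1_{\nu>B}]\le\delta B$. Lemma 1 completes the proof. ∎

Rounding each probe to Euclidean accuracy $0.1$ changes $\hat\ell$ by at most $\ell_J/6$, which preserves the bounds on $B$. Finite precision therefore suffices.

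### B. Margin

*Theorem 2:* Under Assumption 1, the following margins are attainable up to constant factors. Here $T\ge(64N)^2$, $k:=\log T$, and evaluations are counted after Step 1.

| Class | Margin | Evaluations |
|---|---|---|
| $\mathcal P_p$, $p<2$ | $\sqrt\delta+\delta\,m^{1/2-p/4}a^{(2-p)^2/(4p)}$ | $N+O(L)$ |
| $\mathcal P_2$ | $\sqrt\delta$ | $N+O(L)$ |
| $\mathcal P_p$, $p>2$ | $\sqrt\delta+\delta\,(m/k)^{1/2-1/p}+\delta k^{1/p}$ | $T$ |
| $\mathcal P_{\rm cov}$ | $\sqrt{m\delta/\log m}$ | $N+O(L)$ |
| $\mathcal P_{\rm box}$ | $\sqrt\delta+\delta\sqrt{m/k}$ | $T$ |

*Proof:* Except for the box, we bound $\tau_J$, use that bound as $\tau$, and apply Theorem 1. A distribution in the definition of $\tau_J$ can be generated by drawing a vector $Z$ with probability $\delta$ and returning $0$ otherwise. Its expected seminorm is $\delta\,\mathbb E\nu(Z)$. For $\mathcal P_p$, since $\delta^{-1/q}\le e$ when $q\ge a$,

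$$\|\theta^\top Z\|_{L_q}\le e\max\{q,a\}^{1/p}\qquad(q\ge2,\ \|\theta\|=1).\tag{4}$$

*Case $p\le2$.* Take $J=1$ and $R=\sqrt{m+a}\;a^{1/p-1/2}$. By (F4) with $q=a$, we have $\mathbb E\|Z\|^2\lesssim R^2$. Write $Z=\Lambda Z'$ with $\Lambda=\max\{1,\|Z\|/R\}$. Then $\mathbb E\Lambda^2\lesssim1$, $\|Z'\|\le R$, and $Z'$ satisfies (4). For $q\ge a$,

$$\|\theta^\top Z'\|_{L_q}\le\min\{R,eq^{1/p}\}\le eR^{1-p/2}\sqrt q.$$

So $Z'$ satisfies the hypothesis of (F2) with $s=e(R^{1-p/2}+a^{1/p})$. By Cauchy–Schwarz, it still does so, with a constant multiple of $s$, after reweighting by the density $\Lambda/\mathbb E\Lambda$. Therefore

$$\mathbb E\nu(Z)=\mathbb E[\Lambda\,\nu(Z')]\lesssim s\,\ell,$$

and

$$\tau_1\lesssim\delta\,m^{1/2-p/4}a^{(2-p)^2/(4p)}+\delta a^{1/p}.$$

The last term is $\lesssim\sqrt\delta$. The standard Gaussian belongs to $\mathcal P_p$, so $\ell\le D$. This proves the first two rows.

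*Case $p>2$.* Take $J=\lfloor\sqrt T\rfloor$. Since $K\le31N$, at most $T$ evaluations are used. Also $k\ge a$ and $\log J\asymp k$.

Take the nets in (F3) for $t_j=2^jk$, $j\ge0$. Write each $y\in\mathcal Y$ as its approximation in the first net plus the differences between successive approximations. At level $j$ there are at most $e^{3t_j}$ differences, each of length $\lesssim\ell/\sqrt{t_j}$. The expected maximum of $e^{3t}$ variables is at most $e^3$ times their largest $L_t$ norm. Hence (4) gives

$$\mathbb E\nu(Z)\lesssim bk^{1/p}+\ell\sum_{j\ge0}t_j^{1/p-1/2}\lesssim k^{1/p-1/2}\ell_J,$$

so $\tau_J\lesssim\delta k^{1/p-1/2}$.

Point masses at unit vectors belong to $\mathcal P_p$, so $b\le D$. A uniformly random unit vector $v$ satisfies

$$\|\theta^\top v\|_{L_q}\le\min\{1,\sqrt{q/m}\}\le(q/m)^{1/p}.\tag{5}$$

Thus the law of $m^{1/p}v$ belongs to $\mathcal P_p$, which gives $\ell\le m^{1/2-1/p}D$. By (F1), $\ell_J\lesssim(m^{1/2-1/p}+\sqrt k)D$, and the third row follows.

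*Case $\mathcal P_{\rm cov}$.* Take $J=1$. Now $\|\theta^\top Z\|_{L_2}\le\delta^{-1/2}$. The net in (F3) with $t=\frac12\log m$ gives

$$\sqrt\delta\,\mathbb E\nu(Z)\lesssim m^{1/4}b+\ell\sqrt{m/\log m}\lesssim\ell\sqrt{m/\log m}.$$

Again $\ell\le D$, which proves the fourth row.

*Case $\mathcal P_{\rm box}$.* Here we use sign probes, in the spirit of [14]. Split the coordinates into $n_0=\min\{m,\lfloor\log_2\sqrt T\rfloor\}$ blocks of size at most $2m/n_0$. Draw a uniform sign vector $u$, and maximize $\nu$ over the $2^{n_0}$ vectors obtained by flipping whole blocks. The result is at most $D$.

Choose $y\in\mathcal Y$ with $\|y\|_1=D$, and let $y_j,u_j$ denote the blocks. The result is at least $X=\sum_j|y_j^\top u_j|$. Put $w=\sum_j\|y_j\|\ge D\sqrt{n_0/(2m)}$. Khintchine's inequality gives $\mathbb EX\ge w/\sqrt2$, while $\mathbb EX^2\le w^2$. By the Paley–Zygmund inequality, $X\ge D\sqrt{n_0/m}/4$ with probability at least $1/8$.

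Repeat this $K$ times and let $B$ be $4\sqrt{m/n_0}$ times the largest result. Then $D\le B\le4\sqrt{m/n_0}\,D$ except with probability $\alpha/8$, and Lemma 1 applies. ∎

*Corollary 1 (Tractability):* Under Assumption 2 with $\mathcal P=\mathcal P_2$, margin $O(\sqrt{\log(1/\alpha)/N})$ is attained by solving one SAA problem and $N+O(\log(1/\alpha))$ second-stage LPs. The hidden constants are absolute.

### C. Asymptotic Consistency

*Corollary 2:* Fix an instance satisfying Assumption 1. Use SAA in Step 1, and take $\alpha=N^{-2}$ and $T=(64N)^2$. Then, for the methods of Theorem 2, both $\mu(\hat x)$ and $U$ converge almost surely to the optimal value of (1).

*Proof:* The cost has an integrable envelope, so the uniform law of large numbers gives the claim for $\mu(\hat x)$ [2]. The margins in Theorem 2 tend to zero, and $\sup_xD(x)<\infty$. The claim for $U$ follows from the Borel–Cantelli lemma. ∎

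## IV. Limits of Tractability

Throughout this section $\mathcal X$ is a single point, which we omit from the notation. The lower bounds therefore hold however a method chooses its decision or divides its data. They rest on a quantitative form of the argument in [13].

*Lemma 2:* Suppose that $\mathbb Q\in\mathcal P$ and $\mathbb Q(\xi\neq0)\le\delta/8$. When all samples are zero, a method with a finite margin returns $U<\mathbb E_{\mathbb Q}f$ with probability at most $\sqrt\alpha<1/2$.

*Proof:* Under $\mathbb Q$, all samples are zero with probability at least $(1-\delta/8)^{2N}\ge\sqrt\alpha$. The total probability of $U<\mathbb E_{\mathbb Q}f$ is at most $\alpha$. ∎

Let $r:=\sup_{\mathbb Q\in\mathcal P}(\mathbb E_{\mathbb Q}\|\xi\|^2)^{1/2}$. Summing second moments, or applying (F4) with $q=m$, gives

$$r\lesssim\sqrt m\ \text{ for }\mathcal P_{\rm cov}\text{ and }p\le2,\qquad r\lesssim m^{1/p}\ \text{ for }p>2.\tag{6}$$

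### A. Two-Stage Linear Programs

We construct LPs whose value is either dominated by the root mean square of $\xi$, or large on a hard-to-find family of sparse vectors. Heavy tails exploit this family by making its members large and rare. Light tails exploit it by concentrating on one member. Gaussian tails gain from neither.

*Lemma 3:* For every integer $A\ge4$, there is a polynomial-time map from SAT formulas to seminorms $\nu$ on $\mathbb R^m$, each given as an LP of the form (2), with the following properties.

1. If the formula is unsatisfiable, then $\nu(\xi)\le2\|\xi\|/\sqrt m$ for all $\xi$.
2. If it is satisfiable, there is a random set $S\subseteq\{1,\dots,m\}$ with $|S|\le2^{-A}m$ and $\Pr[i\in S]\le2^{-A}$ for every $i$, such that $\nu(\xi)\ge1/2$ whenever $|\xi_i|=1$ for all $i\in S$.

*Proof:* We first define a product. For compact sets $\mathcal A\subset\mathbb R_+^n$ and $\mathcal B\subset\mathbb R_+^{n'}$, let

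$$\mathcal A\circ\mathcal B:=\{(y_1z^1,\dots,y_nz^n):y\in\mathcal A,\ z^1,\dots,z^n\in\mathcal B\}.$$

The largest Euclidean norm is multiplicative under this product. Writing $\phi$ for support functions,

$$\phi_{\mathcal A\circ\mathcal B}(w^1,\dots,w^n)=\phi_{\mathcal A}\big(\phi_{\mathcal B}(w^1),\dots,\phi_{\mathcal B}(w^n)\big).$$

Since $\phi_{\mathcal A}$ is non-decreasing, a minimization LP for this function is obtained from one LP for $\phi_{\mathcal A}$ and $n$ LPs for $\phi_{\mathcal B}$. Fixed powers $\mathcal A^{\circ t}$ therefore have polynomial size.

*Step 1: a Euclidean gap.* By [20], we may assume that the formula has $M$ clauses on three distinct variables each, and is either satisfiable or at most $9/10$ satisfiable. Let $\mathcal K\subset[0,1]^{7M}$ assign to each clause a distribution on its seven satisfying assignments, with each variable having the same marginal in all its clauses. This polytope is non-empty, since all marginals can be $1/2$. By duality, $\phi_{\mathcal K}$ is a minimization LP.

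If the formula is satisfiable, $\mathcal K$ contains a binary vector with $M$ ones. Otherwise, take $y\in\mathcal K$ and round each variable to its more likely value. Any clause whose distribution has an atom above $1/2$ is then satisfied. Every other clause contributes at most $1/2$ to $\|y\|^2$. Hence $\|y\|^2\le0.95M$.

Choose $t$ with $0.95^t\le1/(2A)$, and put $n=(7M)^t$ and $\eta=7^{-t}$. In the satisfiable case, $\mathcal K^{\circ t}\subset[0,1]^n$ contains a binary vector $y^*$ with $\eta n$ ones. In the unsatisfiable case, all its elements satisfy $\|y\|^2\le\eta n/(2A)$.

*Step 2: probability vectors.* Let $\Pi$ consist of the distributions on $\{1,\dots,n\}\times\{-1,1\}$ of the form

$$\pi(i,\omega)=\frac{1+\omega w_i}{2n},\qquad |w|\le y\text{ entrywise for some }y\in\mathcal K^{\circ t}.$$

Its support function is

$$\phi_\Pi(z^+,z^-)=\frac1{2n}\Big[\sum_i(z_i^++z_i^-)+\phi_{\mathcal K^{\circ t}}(|z^+-z^-|)\Big],$$

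which is a minimization LP of polynomial size. Put $s=2A/\eta$ and $m=(2n)^s$, and define

$$\nu(\xi):=\phi_{\Pi^{\circ s}}(|\xi|).$$

This is a seminorm. Since $t$ and $s$ depend only on $A$, it has a polynomial-size representation (2).

*Step 3: the unsatisfiable case.* Every $\pi\in\Pi$ has $2n\|\pi\|^2=1+\|w\|^2/n\le1+1/s$. Every element of $\Pi^{\circ s}$ therefore has squared norm at most $e/m$. Cauchy–Schwarz gives property 1.

*Step 4: the satisfiable case.* A coordinate of $\mathbb R^m$ is a sequence $(i_j,\omega_j)_{j\le s}$. Call position $j$ *active* if $y^*_{i_j}=1$. Draw independent uniform signs $\chi_1,\dots,\chi_s$. Let $S$ consist of the sequences that have at least $A$ active positions and satisfy $\omega_j=\chi_j$ at all of them. Both bounds on $S$ in property 2 follow.

The product distribution $\prod_j(1+\omega_j\chi_jy^*_{i_j})/(2n)$ belongs to $\Pi^{\circ s}$. Under it, the sign conditions hold automatically, and the number of active positions is binomial with mean $2A$. By Chebyshev's inequality, it gives $S$ mass at least $1-2/A\ge1/2$. This proves property 2. ∎

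*Theorem 3:* Let $\mathcal P$ be $\mathcal P_p$ with $p\ne2$, $\mathcal P_{\rm cov}$, or $\mathcal P_{\rm box}$. Fix $\alpha$, $N$, and $0<\varepsilon<\infty$. If a randomized polynomial-time method has margin $\varepsilon$ on all instances satisfying Assumption 2, in all dimensions, then NP $\subseteq$ BPP.

*Proof:* We exhibit instances and an explicit number $D_0$ with two properties. In the unsatisfiable case, $D\le D_0$. In the satisfiable case, some $\mathbb Q\in\mathcal P$ has $\mathbb E_{\mathbb Q}f\ge\Gamma_AD_0$, where $\Gamma_A\to\infty$ as $A\to\infty$.

For all classes but the box, take $f=\nu$ from Lemma 3. Property 1 gives $D\le2r/\sqrt m$. By (6), we may take $D_0\asymp1$ for $p<2$ and for $\mathcal P_{\rm cov}$, and $D_0\asymp m^{1/p-1/2}$ for $p>2$.

In the satisfiable case, let $\xi$ have independent uniform entries $\pm\rho$ on $S$ and zeros elsewhere. Then $\nu(\xi)\ge\rho/2$. For a unit vector $\theta$ and $q\ge2$,

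$$\mathbb E\Big(\sum_{i\in S}\theta_i^2\Big)^{q/2}\le\mathbb E\sum_{i\in S}\theta_i^2\le2^{-A}.$$

Khintchine's inequality and Cauchy–Schwarz therefore give

$$\|\theta^\top\xi\|_{L_q}\le\rho\min\big\{\sqrt q\,2^{-A/q},\ \sqrt{2^{-A}m}\big\}.$$

It follows that the law of $\xi$ belongs to the class for the following choices.

- For $p<2$, take $\rho$ to be a small constant times $A^{1/p-1/2}$. This works because $u^{1/p-1/2}2^{-u}$ is bounded for $u>0$. Then $\Gamma_A\asymp A^{1/p-1/2}$.
- For $\mathcal P_{\rm cov}$, take $\rho=2^{A/2}$. Then $\Gamma_A\asymp2^{A/2}$.
- For $p>2$, take $\rho=(2^{-A}m)^{1/p-1/2}$. This works because $\min\{\sqrt q,\sqrt u\}\le q^{1/p}u^{1/2-1/p}$. Then $\Gamma_A\asymp2^{A(1/2-1/p)}$.

For the box, let $F\in\{-1,1\}^{m'\times m}$ be a polynomial-size matrix whose uniformly random row has four-wise independent uniform entries [21]. The second and fourth moments give $\|y\|/\sqrt3\le\|Fy\|_1/m'\le\|y\|$. Thus $f(\xi)=\nu(F^\top\xi/m')$ has $b(\nu)/\sqrt3\le D\le b(\nu)$ on $[-1,1]^{m'}$, and a point mass attains $\mathbb Ef=D$. By Lemma 3, $b(\nu)\le2/\sqrt m$ in the unsatisfiable case and $b(\nu)\ge2^{A/2}/(2\sqrt m)$ in the satisfiable case. So $D_0=2/\sqrt m$ works.

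Now fix $A$ with $\delta\Gamma_A/8>2\varepsilon$, and run the method on all-zero samples. In the unsatisfiable case, the margin guarantee for the point mass at the origin gives $U\le\varepsilon D_0$ with probability at least $4/5$. In the satisfiable case, apply Lemma 2 to the mixture that gives $\mathbb Q$ weight $\delta/8$ and the origin the rest. It shows that $U\le2\varepsilon D_0$ with probability below $1/2$. Repetition decides SAT with bounded error. ∎

*Corollary 3 (Dichotomy):* Assume NP $\not\subseteq$ BPP, and fix $\alpha$, $\varepsilon>0$, and $p\in(0,\infty]$. Under Assumption 2 with $\mathcal P=\mathcal P_p$, a polynomial-time method attains margin $\varepsilon$ with a sample size independent of the instance if and only if $p=2$.

*Proof:* Combine Corollary 1 and Theorem 3. ∎

### B. Black-Box Convex Costs

Suppose now that a method learns about the cost only through adaptive queries. A query returns the value and a subgradient of $f$ or $f^\infty$ at a chosen point. Let $\varepsilon^*(N,T)$ be the infimum of the margins attainable under Assumption 1 with at most $T$ queries and unlimited other computation.

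*Lemma 4:* For $\mathcal P_p$ and $\mathcal P_{\rm cov}$, and $T\ge2$, we have $\varepsilon^*(N,T)\gtrsim\tau_T\sqrt m/r$.

*Proof:* Take $\nu$ and $\mathbb Q$ as in the definition of $\tau_T$. For a uniformly random orthogonal matrix $O$, let

$$f_0(\xi)=\lambda\|\xi\|,\qquad f_O(\xi)=\max\{f_0(\xi),\nu(O\xi)\},\qquad\lambda=C/\sqrt m.$$

By (F1) and concentration on the sphere, a sufficiently large absolute constant $C$ ensures that $\Pr[\nu(O\xi)\ge f_0(\xi)]\le1/(4T)$ for every fixed $\xi\ne0$. Both costs equal their recession functions. At the origin, let both oracles return the subgradient $0$.

Run a method with margin $\varepsilon$ on $f_0$ with all-zero samples. With probability at least $4/5$, it returns $U\le\varepsilon\lambda r$. Its queries are independent of $O$, so with probability at least $3/4$, $f_O$ would give the same answer to all of them. Hence, for some fixed $O$, the method run on $f_O$ returns $U\le\varepsilon\lambda r$ with probability above $1/2$.

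Rotate $\mathbb Q$ by $O^\top$ and move seven eighths of its mass to the origin. Lemma 2 gives $\varepsilon\lambda r\ge\mathbb E_{\mathbb Q}\nu/8$. Taking the supremum proves the claim. ∎

*Theorem 4 (Optimal margin):* Let $T\ge\max\{m,(64N)^2\}$ and $k=\log T$. Then

$$\varepsilon^*(N,T)\asymp\begin{cases}\sqrt\delta+\delta\,m^{1/2-p/4}a^{(2-p)^2/(4p)}&\text{for }\mathcal P_p,\ p<2,\ k\le m^{p/2},\\ \sqrt\delta&\text{for }\mathcal P_2,\\ \sqrt\delta+\delta\,(m/k)^{1/2-1/p}&\text{for }\mathcal P_p,\ p>2,\ k\le m^{1-2/p},\\ \sqrt\delta+\delta\sqrt{m/k}&\text{for }\mathcal P_{\rm box},\ k\le m.\end{cases}$$

For $\mathcal P_{\rm cov}$,

$$\sqrt{m\delta/k}\lesssim\varepsilon^*(N,T)\lesssim\sqrt{m\delta/\log m}.$$

*Proof:* The upper bounds follow from Theorem 2. For $p>2$, the condition on $k$ gives $k^{1/p}\le(m/k)^{1/2-1/p}$. It remains to prove the lower bounds.

*The term $\sqrt\delta$.* Let $f$ be the first coordinate of $\xi$, so that $D\asymp1$. Let this coordinate be $\pm1$ with mean $t$, and let the others be zero. If $\varepsilon D<t\le1$, the event $U\le\varepsilon D$ distinguishes mean $0$ from mean $t$ with both errors at most $\alpha$. The relative entropy of one sample with mean $t$ from one with mean $0$ is at most $t^2$. Data processing gives $2Nt^2\gtrsim\log(1/\alpha)$. Thus $\varepsilon\gtrsim\sqrt\delta$, which also holds trivially if $\varepsilon D\ge1$.

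*A small, well-spread set of directions.* Fix $k'\ge k$ and draw $n$ independent uniform unit vectors. By the relative Vapnik–Chervonenkis inequality [22, Theorem 5.1], there is a realization in which every halfspace has empirical mass at most twice its true mass plus $Cm\log n/n$. Take $n=\lceil(C'me^{k'})^2\rceil$ with $C'$ large, and let $v$ be uniform on the realized vectors $v_1,\dots,v_n$. Integrating the tails and using the first inequality in (5) gives

$$\|\theta^\top v\|_{L_q}\le2\min\{1,\sqrt{q/m}\}+e^{-k'/q}\qquad(q\ge2,\ \|\theta\|=1).\tag{7}$$

The seminorm $\nu(\xi)=\max_i|v_i^\top\xi|$ has $\ell_T(\nu)\lesssim\sqrt{k'}$, since $k'\ge\log T\ge\log m$. Let $\xi=\rho v$ with probability $\delta$, and $\xi=0$ otherwise. Whenever its law lies in $\mathcal P_p$,

$$\tau_T\gtrsim\delta\rho/\sqrt{k'}.\tag{8}$$

Membership holds if $\delta^{1/q}\rho$ times each term in (7) is at most $q^{1/p}/2$. For the second term, it suffices that $\rho$ be at most a small constant times $(k')^{1/p}$.

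*Case $p<2$.* Let $R_0=\sqrt m\,a^{1/p-1/2}$. Since $\delta^{-1/q}\ge e^{a/q-1}$, we have

$$\inf_{q\ge2}q^{1/p-1/2}\delta^{-1/q}\gtrsim a^{1/p-1/2}.$$

The first term in (7) therefore permits $\rho\asymp R_0$. Take $k'=\max\{R_0^p,k\}$. Lemma 4, (6), and (8) give

$$\varepsilon^*\gtrsim\delta\min\{R_0^{1-p/2},\ R_0/\sqrt k\}.\tag{9}$$

If $k\le m^{p/2}$, the minimum is $R_0^{1-p/2}=m^{1/2-p/4}a^{(2-p)^2/(4p)}$.

*Case $p>2$.* By (5), the first term in (7) permits any $\rho$ up to a small constant times $m^{1/p}$. For $k\le m$, take $k'=k$ and $\rho\asymp k^{1/p}$. Lemma 4, (6), and (8) give

$$\varepsilon^*\gtrsim\delta\,(m/k)^{1/2-1/p}.\tag{10}$$

*Case $\mathcal P_{\rm cov}$.* Take $\nu=\|\cdot\|_\infty$, for which $\ell_T\lesssim\sqrt k$. Spread mass $\delta$ evenly over the coordinate vectors scaled by $\sqrt{m/\delta}$, and put the rest at the origin. This gives $\tau_T\gtrsim\sqrt{m\delta/k}$, and Lemma 4 applies.

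*Case $\mathcal P_{\rm box}$.* Repeat the proof of Lemma 4 with a uniform sign vector $u$ and

$$f_0(\xi)=\lambda\|\xi\|_\infty,\qquad f_u(\xi)=\max\{f_0(\xi),|u^\top\xi|\},\qquad\lambda=\sqrt{2m\log(8T)}.$$

By Hoeffding's inequality, each query distinguishes the two costs with probability at most $1/(4T)$. The sensitivity of $f_0$ is $\lambda$. Placing mass $\delta/8$ at $u$ gives $\varepsilon\lambda\ge\delta m/8$. ∎

The bounds (9) and (10), and those for $\mathcal P_{\rm cov}$ and $\mathcal P_{\rm box}$, hold for all $k\le m$. Hence, for every class here other than $\mathcal P_2$, keeping the margin bounded with fixed $N$ and $\alpha$ requires $e^{\Omega(m)}$ queries. For $\mathcal P_2$, a number of queries independent of $m$ suffices.

## V. Conclusions

We determined when a dimension-free finite-sample guarantee can be computed for two-stage LPs with everywhere finite recourse cost. Among the tail assumptions $\exp(-t^p)$, and assuming NP $\not\subseteq$ BPP, this is possible exactly at $p=2$. For box supports, some structural restriction such as the one imposed in [1] is unavoidable for every method. For black-box convex costs, we found how many additional samples make up for limited computation.

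The polynomial exponents in Theorem 4 are proved only in the black-box model. For explicit LPs, we showed that the required sample size is unbounded, and its exact growth remains open. Our constants, including the one inherited from Talagrand's theorem, are not optimized, and we have not evaluated the method numerically.
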